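# Maximum Norm Convergence of the Generalised CRI Method for Diagonally Dominant Matrices with an Imaginary Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised CRI method for $(W+iT)x=b$ has two parameters $\alpha,\beta$ and reduces to the CRI method if $\alpha=\beta$. We ask what the second parameter does to the largest component of the error. For symmetric diagonally dominant $W$ and positive diagonal $T$, we find the exact dimension-free convergence factor in every $T$-weighted $\ell^p$ norm. For $T=I$ and fixed parameters, we then study the worst maximum norm error over all such $W$ of order $n$. It is bounded in $n$ and in the number of steps if and only if $\alpha=\beta$. If $\alpha\ne\beta$ and the method converges for all these $W$, the error peaks at $n^{\gamma+o(1)}$ with an explicit $\gamma\in(0,1/2)$. If $\alpha=\beta$, the error after $k$ steps is asymptotic to $\frac4\pi(1+\eta^{-2})^{1/4}e^{-\eta^2k^2/\ln n}$, $\eta=2\alpha/(1+\alpha^2)$, as $k\to\infty$ with $k=o((\ln n)^{2/3})$. A fixed accuracy then takes order $\sqrt{\ln n}$ steps in the worst case.

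**AMS subject classifications:** 65F10, 15A60, 47D07

**Key words:** Complex symmetric system, CRI iteration, maximum norm, diagonal dominance, transient growth.

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite matrices without a common null vector, and let $b\in\mathbb C^n$. This paper concerns the system

$$(W+iT)x=b.\tag{1.1}$$

In time-harmonic diffusion, for example, $W$ is a stiffness matrix and $T$ is a multiple of a mass matrix.

Many iterations replace (1.1) by a sequence of real positive definite systems. Early examples are the MHSS and PMHSS methods of Bai et al. [1, 2]. Wang et al. [15] introduced the combination method of real and imaginary parts (CRI). Huang and Chen [7] gave it a second parameter and reported smaller iteration counts. Related two-parameter schemes appear in [9, 11].

**GCRI Iteration Method** (cf. [7]). Fix $\alpha,\beta>0$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,\dots$ solve

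$$(\alpha T+W)x^{(k+1/2)}=(\alpha-i)Tx^{(k)}+b,\qquad(\beta W+T)x^{(k+1)}=(\beta+i)Wx^{(k+1/2)}-ib.$$

The CRI method is the case $\alpha=\beta$. The errors satisfy $x^{(k)}-x=\mathcal T^k(x^{(0)}-x)$, where

$$\mathcal T=(\alpha-i)(\beta+i)(\beta W+T)^{-1}W(\alpha T+W)^{-1}T.\tag{1.2}$$

The analysis in [7, 15] concerns the spectral radius $\rho(\mathcal T)$. For $T=I$ it yields $\|\mathcal T^k\|_\infty\le\sqrt n\,\rho(\mathcal T)^k$. This allows single components of the error to grow by a factor of order $\sqrt n$, and it guarantees progress only after order $\ln n$ steps. For general $W$ nothing better is true (Remark 3.1). We ask what happens when $W$ is diagonally dominant, as diffusion matrices often are, and whether the second parameter then matters.

Call $(W,T)$ *admissible* if $W=(w_{jl})$ is real symmetric with $w_{jj}\ge\sum_{l\neq j}|w_{jl}|$ for all $j$, and $T=\operatorname{diag}(t_j)$ with all $t_j>0$. Put

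$$\sigma=\sqrt{1+\Big(\frac{\alpha-\beta}{1+\alpha\beta}\Big)^2},\qquad\eta=\frac{2\sqrt{\alpha\beta}}{1+\alpha\beta}\in(0,1],\qquad C_\eta=\frac4\pi\,(1+\eta^{-2})^{1/4}.$$

Let $E(n,k)$ be the supremum of $\|\mathcal T^k\|_\infty$ over the admissible pairs $(W,I)$ of order $n$. Our main result, Theorem 4.2, gives the asymptotics of $E(n,k)$ for fixed $\alpha,\beta$ and $k=O(\ln n)$. Together with the upper bound in Theorem 3.1, it has the following consequences.

- $E(n,k)$ is bounded in $n$ and $k$ if and only if $\alpha=\beta$.
- The method converges for every admissible pair exactly when $\sigma<1+\eta$. If in addition $\alpha\neq\beta$, then $\sup_kE(n,k)=n^{\gamma+o(1)}$, where
$$\gamma=\tfrac12\Big(1-\sqrt{1-(\sigma-1)^2/\eta^2}\Big).\tag{1.3}$$
- If $\alpha=\beta$ and $\varepsilon\in(0,1)$ is fixed, the number of steps after which $E(n,k)$ stays below $\varepsilon$ is asymptotic to $\eta^{-1}\sqrt{\ln(C_\eta/\varepsilon)\ln n}$.

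We know of no earlier maximum norm analysis of these methods. The closest work concerns parabolic equations. Liskevich and Perelmuter [10] found the $L^p$ angle of analyticity of symmetric submarkovian semigroups, and this angle is optimal [14]. Carbonaro and Dragičević [4] proved the corresponding functional calculus. For fixed $1<p<\infty$, these results would give the factor in our $\ell^p$ estimate up to an arbitrarily small loss. We need that factor without loss and with a constant independent of $p$.

Crouzeix and Thomée [5] obtained maximum norm estimates with logarithmic factors for discrete Laplacians from $\ell^p$ resolvent bounds with large $p$. We pass from $\ell^p$ to $\ell^\infty$ in the same way. Estimating powers through the $L^1$ norm of a Fourier transform follows Thomée [12] and Brenner and Thomée [3]. What is added here is the precise joint dependence on $k$ and $n$, with matching lower bounds and the exact constant $C_\eta$.

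We use the norms $\|u\|_p=(\sum_jt_j|u_j|^p)^{1/p}$ and $\|u\|_\infty=\max_j|u_j|$, and the matrix norms they induce. Set $\nu(T)=\operatorname{tr}T/\min_jt_j$, so that $\nu(I)=n$. Comparing the vector norms gives, for every matrix $S$,

$$\|S\|_\infty\le\nu(T)^{1/p}\|S\|_p.\tag{1.4}$$

Norms of functions on $\mathbb R$ are written $\|\cdot\|_{L^1}$ and $\|\cdot\|_{L^2}$. Real parts of matrices are taken entrywise. Implied constants may depend on $\alpha$ and $\beta$.

Section 2 represents the powers of $\mathcal T$ by an integral. Section 3 contains the upper bounds and Section 4 proves their sharpness. Section 5 shows that growth also occurs with the parameters recommended in [7], and Section 6 concludes.

## 2. A Representation of the GCRI Iteration Matrix

For an admissible pair, (1.2) can be rewritten as

$$\mathcal T=\Big(1+i\,\frac{\alpha-\beta}{1+\alpha\beta}\Big)\,r\big(\sqrt{\beta/\alpha}\;T^{-1}W\big),\tag{2.1}$$

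where, with $\kappa=\sqrt{\alpha\beta}$,

$$r(z)=\frac1{1+\frac\eta2(z+z^{-1})}=\frac2\eta\cdot\frac1{z+\kappa^{-1}}\Big(1-\frac\kappa{z+\kappa}\Big).\tag{2.2}$$

The scalar factor in (2.1) has modulus $\sigma$. Positive scaling of $W$ preserves admissibility, so it suffices to study $r(L)^k$ for $L=T^{-1}W$. In particular, $E(n,k)=\sigma^k\sup_W\|r(W)^k\|_\infty$.

The matrix $L$ is self-adjoint and nonnegative with respect to $\|\cdot\|_2$. On $[0,\infty)$ we have $0\le r\le r(1)=1/(1+\eta)$. Hence the method converges for all admissible pairs if and only if $\sigma<1+\eta$.

From now on, $p\in[2,\infty]$ and $\psi\in[0,\pi/2]$ are linked by $1/p=\sin^2(\psi/2)$. Thus $\cos\psi=1-2/p$ and $\sin\psi=2\sqrt{p-1}/p$. We write

$$q=\frac1{1+\eta\sin\psi},\qquad\delta=\eta q,\qquad a_1=\delta\sin\psi,\qquad a_2=\delta\cos\psi,\qquad\mu=ka_2.$$

**Lemma 2.1** (cf. Liskevich and Perelmuter [10], Kriegler [8], Haase et al. [6]). *Let $L$ be self-adjoint and nonnegative on an $L^2$ space, and let $e^{-tL}$ be an $L^\infty$ contraction for all $t\ge0$. If $2\le p<\infty$ and $|\arg z|\le\arccos(1-2/p)$, then $e^{-zL}$ is an $L^p$ contraction.*

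Positivity of the semigroup is assumed in [10] but not in [6, 8]. For an admissible pair, diagonal dominance gives $\|I-sL\|_\infty\le1$ for small $s>0$, and so $\|e^{-tL}\|_\infty\le1$. Therefore, for $2\le p\le\infty$,

$$\|e^{-zL}\|_p\le1\quad(|\arg z|\le\psi),\qquad\|(L+sI)^{-1}\|_p\le1/s\quad(s>0).\tag{2.3}$$

We next examine $r$ on the ray $\arg z=\pi/2-\psi$. For real $u$ let

$$H(u):=\frac q{r(ie^{u-i\psi})}=1+a_1(\cosh u-1)+ia_2\sinh u.$$

Since $a_1\ge a_1^2$ and $(\cosh u-1)^2+2(\cosh u-1)=\sinh^2u$, we have

$$|H(u)|^2\ge1+\delta^2\sinh^2u,\qquad|H(u)-1|\le\delta|\sinh u|.\tag{2.4}$$

The number $q$ decreases with $\psi$, and $\delta\ge\eta/2$. Applying (2.4) to all angles in $[\psi,\pi/2]$ gives

$$|r(z)|\le q\Big(1+\frac{\eta^2}4\sinh^2\ln|z|\Big)^{-1/2}\qquad\text{if }|\arg z|\le\frac\pi2-\psi.\tag{2.5}$$

Taylor expansion of $\ln H(\ln(1+v))$ gives, for small complex $v$ and uniformly in $\psi$,

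$$\ln\frac q{r(ie^{-i\psi}(1+v))}=ia_2v+\tfrac12(a_1+a_2^2-ia_2)v^2+O(|v|^3).\tag{2.6}$$

We also need the Carlson–Beurling inequality. If $G\in H^1(\mathbb R)$ and $g(t)=\frac1{2\pi}\int G(y)e^{iyt}dy$, then for every real $m$

$$\|g\|_{L^1}^2\le\|G\|_{L^2}\,\|G'+imG\|_{L^2}.\tag{2.7}$$

To obtain it, apply the Cauchy–Schwarz inequality with the weight $s^2+(t-m)^2$, minimise over $s$ and use Plancherel's identity.

**Lemma 2.2.** *Let $k\ge1$ and $0\le\psi<\pi/2$. Put $G(y)=H(\ln y)^{-k}$ for $y>0$ and $G(y)=0$ for $y\le0$, and let $g$ be its transform as above. Then $\|g\|_{L^1}\le5/(2\sqrt\eta)$, and for every admissible pair*

$$r(L)^k=2q^k\operatorname{Re}B,\qquad B=\int_0^\infty g(t)\exp(-te^{i\psi}L)\,dt.\tag{2.8}$$

**Proof.** Put $y=e^u$ and $v=\sinh u$, and let

$$I_k=\int_{\mathbb R}(1+w^2)^{-k}dw\le\int_{\mathbb R}(1+kw^2)^{-1}dw=\pi/\sqrt k.$$

In the integral of an even function of $u$, the measure $dy=e^udu$ may be replaced by $\cosh u\,du=dv$. Hence (2.4) gives

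$$\|G\|_{L^2}^2\le\int_{\mathbb R}(1+\delta^2v^2)^{-k}dv=I_k/\delta.\tag{2.9}$$

Differentiation yields

$$G'+i\mu G=-kH^{-k-1}\big[(a_1-ia_2)e^{-u}\sinh u-ia_2(H-1)\big].$$

By (2.4), the bracket has modulus at most $\delta|v|(e^{-u}+a_2)$. The even part of $(e^{-u}+a_2)^2e^u$ is at most $(1+a_2)^2\cosh u$. Therefore

$$\|G'+i\mu G\|_{L^2}^2\le k^2(1+a_2)^2\int_{\mathbb R}\frac{\delta^2v^2\,dv}{(1+\delta^2v^2)^{k+1}}=\frac{k(1+a_2)^2I_k}{2\delta},\tag{2.10}$$

where we integrated by parts. As $G$ is continuous at $0$, it belongs to $H^1(\mathbb R)$. Moreover, $(1+a_2)/\delta=\eta^{-1}+\sin\psi+\cos\psi\le(1+\sqrt2)/\eta$. By (2.7),

$$\|g\|_{L^1}^2\le\frac{\pi(1+\sqrt2)}{\sqrt2\,\eta}<\frac{25}{4\eta}.$$

For $z>0$, apply Cauchy's formula to $r^k$ on the boundary of the sector in (2.5). This is permitted because $r$ has only negative poles and vanishes at infinity. The two rays give conjugate contributions, so Parseval's identity yields

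$$r(z)^k=2q^k\operatorname{Re}\frac1{2\pi}\int_0^\infty\frac{G(y)\,dy}{e^{i\psi}z-iy}=2q^k\operatorname{Re}\int_0^\infty g(t)\exp(-te^{i\psi}z)\,dt.$$

The outer expressions also agree at $z=0$, by continuity. Since $L$ is diagonalisable over $\mathbb R$ with nonnegative eigenvalues, (2.8) follows. ∎

## 3. Convergence in the Maximum Norm

For real $k>0$ and $\ell\ge0$ define

$$\Phi(k,\ell)=\max_{0\le\psi\le\pi/2}\big\{k\ln(1+\eta\sin\psi)-\ell\sin^2(\psi/2)\big\}.$$

If $\ell>0$, the maximiser is the unique root in $(0,\pi/2)$ of

$$(1+\eta\sin\psi)\tan\psi=2\eta k/\ell,\qquad\text{or equivalently}\qquad\mu=\tfrac12\ell\sin\psi.\tag{3.1}$$

In particular, it satisfies $\psi\le2k/\ell$. Let $k/\ell\to0$. For $\psi\le 2k/\ell$ the expression in braces equals $k\eta\psi-\ell\psi^2/4+O(k^3/\ell^2)$, and so

$$\Phi(k,\ell)=\eta^2k^2/\ell+O(k^3/\ell^2).\tag{3.2}$$

**Theorem 3.1.** *Let $(W,T)$ be admissible, $k\ge1$ and $1\le p\le\infty$. Then*

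$$\|\mathcal T^k\|_p\le\frac5{\sqrt\eta}\,\varrho_p^k,\qquad\varrho_p=\frac{\sqrt{(1+\alpha^2)(1+\beta^2)}}{1+\alpha\beta+4\sqrt{\alpha\beta(p-1)}/p},\tag{3.3}$$

*where $\varrho_\infty=\sigma$. Moreover,*

$$\|\mathcal T^k\|_\infty\le\frac5{\sqrt\eta}\,\sigma^ke^{-\Phi(k,\ln\nu(T))}.\tag{3.4}$$

**Proof.** For $2<p\le\infty$, (2.3) gives $\|B\|_p\le\|g\|_{L^1}$. Lemma 2.2 then yields

$$\|r(L)^k\|_p\le5\eta^{-1/2}q^k.\tag{3.5}$$

For $p=2$ this follows from the spectral theorem. Since $\varrho_p=\sigma q$, we obtain (3.3) for $p\ge2$. The self-adjoint matrix $r(L)^k$ has equal norms for conjugate exponents, and $\varrho_p$ has the same symmetry. This covers $p<2$. Finally, (3.4) follows from (1.4) and (3.5) by optimising over $\psi$. ∎

**Corollary 3.1.** *Let $\alpha=\beta$, let $(W,T)$ be admissible, and let $0<\varepsilon<1$. Put $D=\ln(5/(\varepsilon\sqrt\eta))$. Then $\|\mathcal T^k\|_\infty\le5/\sqrt\eta$ for all $k$, and $\|\mathcal T^k\|_\infty\le\varepsilon$ whenever*

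$$k\ge\frac{\sqrt{D(D+\ln\nu(T))}}{\ln(1+\eta)}.$$

**Proof.** Here $\sigma=1$, which gives the first claim. Put $\ell=\ln\nu(T)$ and take $1/p=D/(2D+\ell)$, so that $\sin\psi=2\sqrt{D(D+\ell)}/(2D+\ell)$. By concavity,

$$k\ln(1+\eta\sin\psi)\ge k\ln(1+\eta)\sin\psi\ge D+\ell/p.$$

Thus $\Phi(k,\ell)\ge D$, and (3.4) applies. ∎

**Remark 3.1.** Diagonal dominance cannot be dropped. Let $S$ be a symmetric Hadamard matrix and let $L=\frac12(I+S/\sqrt n)$, which is an orthogonal projection. Then $r(L)^k=(1+\eta)^{-k}L$ and $\|L\|_\infty\ge(\sqrt n-1)/2$.

We now find the asymptotically correct constant. For $\operatorname{Re}c>0$ let $\varphi_c(s)=(2\pi c)^{-1/2}e^{-s^2/(2c)}$. Then

$$\int_{\mathbb R}\varphi_c(s)e^{-i\xi s}ds=e^{-c\xi^2/2},\qquad\|\varphi_c\|_{L^1}=\Big(\frac{|c|}{\operatorname{Re}c}\Big)^{1/2}.$$

For $c_0=\eta^2-i\eta$ we have $\frac4\pi\|\varphi_{c_0}\|_{L^1}=C_\eta$.

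**Lemma 3.1.** *As $k\to\infty$ and $\psi\to0$, uniformly over admissible pairs,*

$$\|r(L)^k\|_\infty\le(C_\eta+o(1))\,q^k\,\nu(T)^{1/p}.$$

**Proof.** Put $\tilde G(\xi)=e^{i\mu\xi/\sqrt k}G(1+\xi/\sqrt k)$ and let $\tilde g$ be its transform. Then

$$g(t)=e^{it}k^{-1/2}\,\tilde g\big((t-\mu)/\sqrt k\big).$$

In the notation of Lemma 2.2 we have $|y-1|\le2|v|$, and hence $\xi^2\le4kv^2$. Insert this factor in (2.9) and (2.10), and use $(1+w^2/k)^{-k}\le(1+w^2/3)^{-3}$ for $k\ge3$. It follows that $\tilde G$, $\xi\tilde G$ and $\xi\tilde G'$ are bounded in $L^2$, uniformly in $k\ge3$ and $\psi$.

By (2.6), $\tilde G\to e^{-c_0\xi^2/2}$ locally uniformly, together with its derivative. The weighted bounds control the tails, so the convergence holds in $H^1$. Applying (2.7) to $\tilde G-e^{-c_0\xi^2/2}$ and to $\xi\tilde G$, we obtain

$$\|g\|_{L^1}\to\|\varphi_{c_0}\|_{L^1},\qquad\|g'-ig\|_{L^1}=k^{-1/2}\|\tilde g'\|_{L^1}=O(k^{-1/2}).$$

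Integration by parts in (2.8) gives

$$(e^{i\psi}L-iI)B=g(0)I+\int_0^\infty(g'-ig)(t)\exp(-te^{i\psi}L)\,dt.$$

Here $|g(0)|\le\|(e^{-it}g)'\|_{L^1}=\|g'-ig\|_{L^1}$. Since $\|B\|_p=O(1)$, we conclude that $\|(L-iI)B\|_p=O(k^{-1/2}+\psi)$. Now differentiate $e^{is}Be^{-sL}$ with respect to $s$, and use (2.3) and (1.4). This shows that

$$\|B-e^{is}Be^{-sL}\|_\infty=o(1)\,\nu(T)^{1/p}\qquad\text{uniformly for }0\le s\le2\pi.$$

The matrix $e^{-sL}$ is real and $\|e^{-sL}\|_\infty\le1$. Hence for every row $j$,

$$\sum_l|\operatorname{Re}B_{jl}|\le\sum_l|\operatorname{Re}(e^{is}B_{jl})|+o(1)\,\nu(T)^{1/p}.$$

The average over $s$ of the sum on the right is $\frac2\pi\sum_l|B_{jl}|$, which is at most $\frac2\pi\nu(T)^{1/p}\|g\|_{L^1}$. The claim follows from (2.8). ∎

## 4. Sharpness of the Bounds

The lower bounds come from birth-and-death chains with a constant drift. Let $0<\psi<\pi/2$, $\theta>0$ and $J\ge3$. For $1\le j\le J-1$ put

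$$t_j=e^{2\theta j},\qquad(Lu)_j=\frac{2u_j\cosh\theta-e^\theta u_{j+1}-e^{-\theta}u_{j-1}}{2\theta^2\sin\psi},\qquad u_0=u_J=0.\tag{4.1}$$

Then $W=TL$ is symmetric, its off-diagonal entries are nonpositive, and $(W,T)$ is admissible. Away from the two ends, $L$ multiplies the vector $u_j=e^{(w-\theta)j}$ by

$$\lambda(w)=\frac{\cosh\theta-\cosh w}{\theta^2\sin\psi}.$$

Put $h=\theta\sin\psi$ and $\Lambda(y)=\lambda(\theta\cos\psi-ihy)$ for real $y$. We need two properties of this curve.

First, with $\omega=\cos\psi-iy\sin\psi$, every term in the power series of $\cosh\theta-\cosh\theta\omega$ is divisible by $1-\omega^2$. Hence, for bounded $y$ and uniformly in $\psi$, we have $\Lambda(y)=\Lambda_0(y)(1+O(\theta^2))$ as $\theta\to0$, where

$$\Lambda_0(y)=\tfrac12(1+y^2)\sin\psi+iy\cos\psi=ie^{-i\psi}y+\tfrac12(y-1)^2\sin\psi.\tag{4.2}$$

Note that $|\Lambda_0(y)|\ge|y|$.

Second, $\Lambda(y)$ lies in the sector of (2.5) for all real $y$. With $\theta'=\theta\cos\psi$, this means that

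$$\cos\psi\,\cosh\theta'\cos hy+\sin\psi\,\sinh\theta'\,|\sin hy|\le\cos\psi\,\cosh\theta.$$

By the Cauchy–Schwarz inequality, the left side is at most $(\cos^2\psi+\sinh^2\theta')^{1/2}$. Convexity gives $\sinh\theta'\le\cos\psi\sinh\theta$, which proves the inequality.

**Theorem 4.1.** *For $k\ge1$ and $1\le p\le\infty$, the supremum of $\|\mathcal T^k\|_p$ over admissible pairs of all orders lies between $\varrho_p^k$ and $5\eta^{-1/2}\varrho_p^k$.*

**Proof.** Only the lower bound remains. Let $2<p<\infty$ and take $u_j=\exp(\theta(e^{-i\psi}-1)j)$, $1\le j\le J-1$, in (4.1). Then $t_j|u_j|^p=1$. With $z_0=\Lambda(1)$, the vector $(L-z_0I)u$ is supported at the two ends, and its norm is bounded independently of $J$. Thus $\|(L-z_0I)u\|_p/\|u\|_p\to0$ as $J\to\infty$.

The function $(r(z)^k-r(z_0)^k)/(z-z_0)$ is a linear combination of powers of $(z+\kappa^{\pm1})^{-1}$. By (2.3), its value at $L$ is bounded independently of $J$. Therefore $\liminf_J\|r(L)^k\|_p\ge|r(z_0)|^k$, and the right side tends to $q^k$ as $\theta\to0$.

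For $p=2$ take $L=I$. For $p=\infty$, self-adjointness and the Riesz–Thorin theorem give $\|r(L)^k\|_\infty\ge\|r(L)^k\|_{p_1}$ for all finite $p_1$, and we let $p_1\to\infty$. Duality covers $p<2$. ∎

To obtain the dependence on $n$, we must locate the mass in a row of $r(L)^k$. Consider the Fourier series

$$F(y):=q^{-k}r(\Lambda(y))^k=\sum_{m\in\mathbb Z}f_me^{-imhy}.$$

It converges absolutely, and its coefficients are real because $F(-y)=\overline{F(y)}$. By (2.5), $|F|\le1$, and so $|f_m|\le1$. Put

$$c(\psi)=a_1+a_2^2-ia_2+a_2e^{i\psi}\sin\psi.$$

Then $\operatorname{Re}c(\psi)>0$ and $c(0)=c_0$.

**Lemma 4.1.** *Let $0\le\psi_0<\pi/2$, $c=c(\psi_0)$ and $\varepsilon>0$. There is $R>0$ such that, whenever $k\to\infty$, $\theta=1/k$ and $0<\psi\to\psi_0$,*

$$\liminf\sum_{|mh-\mu|\le R\sqrt k}|f_m|>(1-\varepsilon)\,\frac4\pi\|\varphi_c\|_{L^1}.$$

**Proof.** Put $s_m=(mh-\mu)/\sqrt k$. Write a function $\chi\in C_c^\infty(\mathbb R)$ as $\chi(s)=\int\hat\chi(\xi)e^{-i\xi s}d\xi$. For an integer $l$,

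$$\sum_mf_me^{-ilmh}\chi(s_m)=\int_{\mathbb R}\hat\chi(\xi)\,e^{i\mu\xi/\sqrt k}F(l+\xi/\sqrt k)\,d\xi.\tag{4.3}$$

By (4.2), $\Lambda_0(1+v)=ie^{-i\psi}\big(1+v-\frac i2v^2e^{i\psi}\sin\psi\big)$. Since $k\theta^2\to0$, the expansion (2.6) gives

$$e^{i\mu\xi/\sqrt k}F(1+\xi/\sqrt k)\to e^{-c\xi^2/2}.$$

If $|l|\ge3$, then eventually $|\Lambda(l+\xi/\sqrt k)|\ge2$, and (2.5) gives $F(l+\xi/\sqrt k)\to0$. By dominated convergence, (4.3) tends to $\int\chi\varphi_c$ for $l=1$ and to $0$ for $|l|\ge3$.

Let $Q(t)=\sum_lQ_le^{-ilt}$ be a Fejér mean of $\operatorname{sign}\cos t$. It contains only odd harmonics and satisfies $|Q|\le1$. Its coefficient $Q_1=Q_{-1}$ tends to $2/\pi$ as the order increases. Let $\vartheta$ be a smooth argument of $\varphi_c$. Choose $0\le\chi\le1$ supported in $[-R,R]$ and equal to $1$ on $[-R/2,R/2]$.

Apply the limits above to the functions $\chi e^{-il\vartheta}$. The terms $l=1$ and $l=-1$ are conjugate, so

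$$\sum_{|s_m|\le R}|f_m|\ge\sum_mf_m\,\chi(s_m)\,Q\big(mh+\vartheta(s_m)\big)\longrightarrow2Q_1\int\chi|\varphi_c|.$$

It remains to take $R$ and the order of $Q$ large. ∎

The matrix $T$ in (4.1) is strongly graded. The next lemma replaces it by the identity.

**Lemma 4.2.** *Let $(W,T)$ be admissible, let $M\ge1$ be an integer and let $n\ge M\nu(T)$. There is an admissible pair $(\hat W,I)$ of order $n$ such that, for all $k\ge1$ and $\psi\in[0,\pi/2]$,*

$$\|r(\hat W)^k\|_\infty\ge\|r(L)^k\|_\infty-CkM^{-1/2}q^k\nu(T)^{1/p},$$

*where $C$ depends only on $\eta$.*

**Proof.** Scale both matrices so that $\min t_j=M$, and replace each index $j$ by $n_j=\lfloor t_j\rfloor$ copies. Let $W'$ have the diagonal entry $w_{jj}/n_j$ at each copy of $j$, the entry $w_{jl}/(n_jn_l)$ between copies of distinct indices $j$ and $l$, and zeros elsewhere. Let $T'$ have the diagonal entry $t_j/n_j$ at each copy of $j$.

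The pair $(W',T')$ is admissible, its order is at most $M\nu(T)$, and $I\le T'\le(1+1/M)I$. On vectors that are constant on each set of copies, $L'=T'^{-1}W'$ acts as $L$. Hence $\|r(L')^k\|_\infty\ge\|r(L)^k\|_\infty$.

We now use unweighted $\ell^p$ matrix norms, which differ from the $T'$-weighted ones by a factor of at most $2$. For $s>0$,

$$(L'+sI)^{-1}-(W'+sI)^{-1}=(W'+sI)^{-1}(T'-I)L'(L'+sI)^{-1}.$$

By (2.3), this matrix has norm at most $3/(sM)$. So (2.2) gives $\|r(L')-r(W')\|_p=O(1/M)$. Telescoping the difference of the $k$th powers and using (3.5) and $q\ge1/2$, we obtain

$$\|r(L')^k-r(W')^k\|_p\le Ckq^k/M.$$

Passing to the maximum norm costs at most the factor $(M\nu(T))^{1/p}\le M^{1/2}\nu(T)^{1/p}$. Finally, append an identity block to $W'$ to reach order $n$. ∎

**Theorem 4.2.** *Fix $\alpha,\beta>0$.*

(a) *For every fixed $\tau>0$, uniformly for $1\le k\le\tau\ln n$,*

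$$\ln E(n,k)=k\ln\sigma-\Phi(k,\ln n)+O\Big(1+\frac{k^{3/2}}{\ln n}\Big).$$

(b) *If $k\to\infty$ and $k=o((\ln n)^{2/3})$, then*

$$E(n,k)=(1+o(1))\,\frac4\pi\,(1+\eta^{-2})^{1/4}\,\sigma^k\exp\Big(-\frac{\eta^2k^2}{\ln n}\Big).$$

**Proof.** The upper bound in (a) is (3.4). The upper bound in (b) follows from (3.2) and Lemma 3.1, with $\psi$ given by (3.1) for $\ell=\ln n$.

For the lower bounds, consider a sequence of pairs $(n,k)$ such that $k\to\infty$ and $k/\ln n\to\tau_0\in[0,\infty)$. Let $\psi_0\in[0,\pi/2)$ solve $(1+\eta\sin\psi_0)\tan\psi_0=2\eta\tau_0$. Fix $\varepsilon\in(0,1)$ and put $A_\varepsilon=(1-\varepsilon)\frac4\pi\|\varphi_{c(\psi_0)}\|_{L^1}$. We show that, for some constant $C'$, eventually

$$\sigma^{-k}E(n,k)\ge A_\varepsilon\exp\big(-\Phi(k,\ln n)-C'k^{3/2}/\ln n\big).\tag{4.4}$$

*Step 1. Choice of the chain.* Take $R$ from Lemma 4.1, and put

$$C_1=\frac{2R}{a_2(\psi_0)},\qquad K=3C_1+13,\qquad\ell=\Big(1-\frac K{\sqrt k}\Big)\ln n,\qquad\Delta=\frac\ell{\sqrt k},\qquad\theta=\frac1k.$$

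Let $\psi$ solve (3.1) for this $\ell$, so that $\psi\to\psi_0$. Since $k=O(\ell)$, we have $k=O(\Delta^2)$ and $\Delta\to\infty$.

Let $\mathcal M=\{m\in\mathbb Z:|mh-\mu|\le R\sqrt k\}$. By (3.1), eventually every $m\in\mathcal M$ satisfies

$$|2\theta m-\ell|\le R\Delta/a_2\le C_1\Delta.\tag{4.5}$$

In particular, these $m$ are positive. Put $j_0=\lceil\Delta/\theta\rceil$ and take $J=2j_0+\max\mathcal M$ in (4.1). Since $\nu(T)\le e^{2\theta J}/(2\theta)$, eventually

$$\ln\nu(T)\le\ell+(C_1+5)\Delta.\tag{4.6}$$

*Step 2. The row $j_0$.* We have $\operatorname{Re}\lambda(w)\ge0$ for $|\operatorname{Re}w|\le\theta$. So $r(\lambda(w))^k$ is analytic, even and $2\pi i$-periodic in this strip. Write it as $\sum_md_me^{mw}$. Comparison with $F$ gives

$$d_m=d_{-m}=q^kf_me^{-m\theta\cos\psi},\qquad|d_m|\le q^ke^{-|m|\theta\cos\psi}.$$

Conjugation by $\operatorname{diag}(e^{\theta j})$ turns $L$ into a symmetric tridiagonal Toeplitz matrix. That matrix is the restriction of the convolution with symbol $\lambda$ to odd $2J$-periodic sequences. Hence

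$$\big(r(L)^k\big)_{j_0,\,j_0+m}=e^{\theta m}\sum_{l\in\mathbb Z}\big(d_{m+2lJ}-d_{m+2j_0+2lJ}\big).$$

Let $m\in\mathcal M$. The indices in this sum are distinct. Apart from $m$ itself, they have modulus at least $m+2j_0$, because $J\ge m+2j_0$. Since $1-\cos\psi=2/p$, we get

$$\big(r(L)^k\big)_{j_0,\,j_0+m}=q^ke^{2\theta m/p}(f_m+\epsilon_m),\qquad|\epsilon_m|\le\frac{2e^{-2\Delta\cos\psi}}{1-e^{-\theta\cos\psi}}.$$

By (4.5), $\mathcal M$ has $O(k\Delta)$ elements. Thus $\sum_{\mathcal M}|\epsilon_m|=O(k^2\Delta e^{-2\Delta\cos\psi})\to0$. Lemma 4.1 and (4.5) now give a constant $A'>A_\varepsilon$ such that eventually

$$\|r(L)^k\|_\infty\ge A'q^ke^{(\ell-C_1\Delta)/p}.\tag{4.7}$$

*Step 3. Passage to $T=I$.* Apply Lemma 4.2 with $M=\lceil e^{(2C_1+7)\Delta}\rceil$. This is allowed, since by (4.6) eventually

$$\ln(M\nu(T))\le\ell+K\Delta=(1-K^2/k)\ln n.$$

By (4.6) and $1/p\le1/2$, the error term of that lemma is $O(ke^{-\Delta})=o(1)$ times the right side of (4.7). Therefore eventually

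$$\sigma^{-k}E(n,k)\ge A_\varepsilon q^ke^{(\ell-C_1\Delta)/p}=A_\varepsilon\,q^kn^{1/p}e^{-O(\Delta/p)}.$$

The definition of $\Phi$ gives $q^kn^{1/p}\ge e^{-\Phi(k,\ln n)}$. Also $1/p\le\psi^2/4\le k^2/\ell^2$, so $\Delta/p\le k^{3/2}/\ell$. This proves (4.4).

*Step 4. Conclusion.* In case (b) we have $\psi_0=0$ and $k^{3/2}/\ln n\to0$. As $\varepsilon$ is arbitrary, (4.4) and (3.2) give the lower bound.

Suppose that the lower bound in (a) fails. Then the quotient

$$\frac{k\ln\sigma-\Phi(k,\ln n)-\ln E(n,k)}{1+k^{3/2}/\ln n}$$

tends to infinity along a sequence with $k\le\tau\ln n$. Its numerator is at most $k\ln2$, because $\Phi\ge0$ and the choice $L=I$ gives $E(n,k)\ge\sigma^k(1+\eta)^{-k}$. Hence $k\to\infty$. A subsequence on which $k/\ln n$ converges then contradicts (4.4). ∎

**Corollary 4.1.** *Fix $\alpha,\beta>0$.*

(a) *$\sup_{n,k}E(n,k)<\infty$ if and only if $\alpha=\beta$.*

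(b) *If $1<\sigma<1+\eta$ and $\gamma$ is given by (1.3), then as $n\to\infty$*

$$n^\gamma e^{-O(\sqrt{\ln n})}\le\sup_kE(n,k)\le5\eta^{-1/2}n^\gamma.$$

(c) *Let $\alpha=\beta$ and fix $\varepsilon\in(0,1)$. Let $k_n$ be the least integer such that $E(n,k)\le\varepsilon$ for all $k\ge k_n$. Then as $n\to\infty$*

$$k_n=(1+o(1))\,\eta^{-1}\sqrt{\ln(C_\eta/\varepsilon)\,\ln n}.$$

**Proof.** (a) If $\alpha=\beta$, use Corollary 3.1. Otherwise $\sigma>1$, and Theorem 4.2(b) with $k=\lfloor\sqrt{\ln n}\rfloor$ shows that $E(n,k)$ is unbounded.

(b) Define $\psi_*\in(0,\pi/2)$ by $1+\eta\sin\psi_*=\sigma$. Then $\gamma=\sin^2(\psi_*/2)$, and $k\ln\sigma-\Phi(k,\ln n)\le\gamma\ln n$ for all $k$. So (3.4) gives the upper bound. By (3.1), equality holds at the real number $k_*=\sigma\tan\psi_*\ln n/(2\eta)$. Rounding $k_*$ up changes the left side by $O(1)$, and Theorem 4.2(a) gives the lower bound.

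(c) Corollary 3.1 gives $k_n=O(\sqrt{\ln n})$. By Theorem 4.2(b), $E(n,k)\to C_\eta e^{-\eta^2s^2}$ whenever $k/\sqrt{\ln n}\to s\in(0,\infty)$. This limit decreases strictly in $s$ and equals $\varepsilon$ at $s=\eta^{-1}\sqrt{\ln(C_\eta/\varepsilon)}$. ∎

**Remark 4.1.** The upper bounds hold for every admissible pair with $\nu(T)\le n$. The matrices $\hat W$ in the lower bounds have nonpositive off-diagonal entries. Hence Theorem 4.2 and Corollary 4.1 remain true if the supremum defining $E(n,k)$ is extended to all admissible pairs with $\nu(T)\le n$, or restricted to M-matrices $W$.

**Remark 4.2.** For $\alpha=\beta=1$, the formula in Theorem 4.2(b) becomes $2^{9/4}\pi^{-1}e^{-k^2/\ln n}$. On the curve $\alpha\beta=1$, the exponent $\gamma$ is about $0.016$ at $\alpha=2$ and $0.127$ at $\alpha=3$. It tends to $1/2$ as $\alpha$ increases to $2+\sqrt3$.

## 5. An Example with Tuned Parameters

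So far the parameters were fixed before the matrix was chosen. Huang and Chen [7] choose them from the spectrum, by minimising an upper bound for $\rho(\mathcal T)$. If $T=I$ and $W$ has extreme eigenvalues $0<w_-\le w_+$, their choice is $\alpha^*=1/w_-$ and $\beta^*=w_+$. Polynomial growth occurs with this choice as well.

**Example 5.1.** Consider the rooted tree with levels $1,\dots,J$ in which each vertex above level $J$ has four children. It has $n=(4^J-1)/3$ vertices. Let $S$ be its adjacency matrix, and put $W=10I-2S$ and $T=I$. This pair is admissible. On vectors that depend only on the level,

$$(Wu)_j=10u_j-8u_{j+1}-2u_{j-1},\qquad u_0=u_{J+1}=0.$$

The Perron vector of $S$ is of this kind and the tree is bipartite, so $w_\pm=10\pm8\cos(\pi/(J+1))$. Thus $\alpha^*\to1/2$ and $\beta^*\to18$. We have $\mathcal T=R_J(W)$, where the rational functions $R_J$ converge to a function $R_\infty$ with

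$$|R_\infty(z)|=\frac{5\sqrt{65}/2}{|10+18z+1/(2z)|}.$$

Hence $\rho(\mathcal T)\to|R_\infty(2)|=2\sqrt{65}/37\approx0.436$. This is smaller than the limit $4/9$ obtained with the best CRI parameter $\alpha=1$.

On the other hand, $|R_\infty(1/2)|=\sqrt{65}/8>1$. Let $\zeta_\pm=(19\pm\sqrt{105})/32$ be the roots of $16\zeta^2-19\zeta+4=0$, and put $u_j=\zeta_+^j-\zeta_-^j$ for $1\le j\le J$. Then $\|u\|_\infty\ge\zeta_+-\zeta_-$. The vector $(W-\frac12I)u$ vanishes except on level $J$, where it is $O(\zeta_+^J)$.

Put $z_J=R_J(1/2)$. The function $(R_J(z)-z_J)/(z-\frac12)$ is a combination of $(z+\alpha^*)^{-1}$ and $(z+1/\beta^*)^{-1}$ with coefficients bounded for large $J$. So (2.3) gives $\|(\mathcal T-z_JI)u\|_\infty=O(\zeta_+^J)$. For large $J$, the Neumann series gives

$$\|(\mathcal T-z_JI)^{-1}\|_\infty\le\frac{\sup_{k\ge0}\|\mathcal T^k\|_\infty}{|z_J|-1},$$

which is the standard link between pseudospectra and transient growth [13]. Therefore $\sup_k\|\mathcal T^k\|_\infty$ is at least a constant multiple of $\zeta_+^{-J}$. Since $\ln(1/\zeta_+)/\ln4>0.064$, we conclude that

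$$\sup_k\|\mathcal T^k\|_\infty\ge n^{0.06}\qquad\text{for all large }J.$$

On the same matrices, the CRI method with $\alpha=1$ satisfies $\|\mathcal T^k\|_\infty\le5$ for all $k$ and $J$.

## 6. Conclusion

For diagonally dominant $W$ and positive diagonal $T$, the CRI methods are exactly the fixed-parameter GCRI methods that are stable in the maximum norm uniformly in the dimension. For $T=I$, they reach a fixed accuracy in order $\sqrt{\ln n}$ steps in the worst case. A second parameter can lower the spectral radius, but it allows transient growth by a power of $n$. These results concern the worst case over the whole class, and particular discretisations may behave better. Problems in which neither $W$ nor $T$ is diagonal, including the test problems of [7], are not covered.
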